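\documentclass[letterpaper]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Counting the Labelings Compatible with an AUC Score,\\With or Without Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
An oracle that reports the Area Under the ROC Curve (AUC) of a contestant's guesses rules out some labelings of the test set. Whitehill proved that if the $n$ guesses are distinct, the score is $c=p/q$, and $n=4q$, then at least $(2-2|c-0.5|)^{n/4}$ labelings remain. We remove both assumptions and obtain matching upper and lower bounds. If no value is guessed more than $t$ times and $n/t$ is large enough in terms of $c$, then the number of labelings is $n^{-3/2}\beta(c)^n e^{O(t)}$, for an explicit $\beta(c)\ge 2-2|c-0.5|$. The error term $O(t)$ is optimal. For large $q$ and scores bounded away from $0$ and $1$, exponentially many labelings exist as soon as $n\ge(2+o(1))qt$, and the constant $2$ is optimal. For fixed class sizes we also prove an asymptotic formula for every pattern of ties with $t\le\sqrt n/\log^3 n$. It extends the formula of Melczer, Panova and Pemantle, which is the case $t=1$.
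\end{quote}
\end{abstract}

\section{Introduction}
Many machine learning contests answer each submission with its AUC on a hidden test set. The answer helps honest contestants, but it also leaks information, since every labeling that would have produced a different score can be discarded. If few labelings survive, an attacker can list them and choose new guesses accordingly.

Whitehill \cite{W16} introduced this attack and proved a limit on it. For $n=4q$ distinct guesses and a score $c=p/q\in(0,1)$, at least $(2-2|c-0.5|)^{n/4}$ labelings survive. This leaves open the other test set sizes, and it says nothing about guesses that contain \emph{ties}. Ties occur whenever a classifier's outputs are rounded or come from the leaves of a tree. An attacker can also create them on purpose. They impose congruence conditions on the labels, which can reduce the number of surviving labelings by a large factor or make a score impossible.

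In this paper we count the surviving labelings for arbitrary patterns of ties. Let $t$ be the largest number of examples that share one guess, let $N(k,c)$ be the number of labelings with $k$ positive examples and AUC $c$, and let $W(c)=\sum_kN(k,c)$. We assume that $c$, and $k/n$ where it appears, are bounded away from $0$ and $1$. The functions $H$ and $\beta$ below are defined in Section~\ref{sec:def}. Our {\bf contributions} are:
\begin{itemize}
\item[(a)] We determine $N(k,c)$ up to a factor $1+o(1)$ whenever $t\le\sqrt n/\log^3n$. The whole effect of the ties is captured by the probability of a single congruence (Proposition~\ref{prop:asym}).
\item[(b)] With no restriction on $t$, we prove that $N(k,c)$ is either $0$ or $n^{-2}e^{nH(k/n,c)+O(t)}$. This covers every score in our range that the oracle can report, whatever its denominator (Proposition~\ref{prop:all}).
\item[(c)] Our main result is that $W(p/q)$ is exponentially large once $n\ge(2+\eta)qt$ and $n/t$ is large, for any fixed $\eta>0$. For fixed $c$ the count is
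\[
W(c)=n^{-3/2}\,\beta(c)^n\,e^{O(t)},\qquad \beta(c)\ge 2-2|c-0.5|.
\]
Thus the true base is at least the fourth power of the base in \cite{W16} (Proposition~\ref{prop:main}). Neither the constant $2$ in the threshold nor the error term $O(t)$ can be improved (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}
In a sequel \cite{W17} to \cite{W16}, Whitehill gave a recursion for $N(k,c)$ when the guesses are distinct, and asked whether some combinations of score and class sizes leave unusually few labelings. For distinct guesses, $N(k,c)$ counts the partitions of $(1-c)k(n-k)$ inside a $k\times(n-k)$ rectangle. Tak\'acs \cite{Tak} found their asymptotics near $c=1/2$, and Melczer, Panova and Pemantle \cite{MPP} found them for all $c$ and $k/n$ bounded away from $0$ and $1$. The latter is the strongest earlier result that we know in our range. It gives (a) and (b) for $t=1$, and the growth rate in (c) for $t=1$ can be derived from it by summing over $k$. We claim no novelty for that case.

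With ties, the correspondence with partitions in a rectangle is lost. Then $N(k,c)/\binom nk$ is a point probability of the Wilcoxon statistic with midranks. This distribution has been tabulated in small cases \cite{Leh} and can be computed from a generating function \cite{Sil}, but we know of no estimate of its large-deviation point probabilities that is uniform over patterns of ties. Periodic corrections to local limit theorems are well understood for uniformly bounded summands \cite{DH}. Our summands are of size up to $n$, and the correction factor can be as small as $e^{-\Theta(t)}$.

Our proofs borrow several ideas. Counting through a maximum-entropy product measure is the method of \cite{BH,MPP}, and Conlon et al.\ \cite{CF} combine it with a repair step that turns approximate solutions into exact ones. The use of pair sums with many disjoint representations goes back to S\'ark\"ozy \cite{Sar}. Galil and Margalit \cite{GM} and, for multisets, Bringmann and Wellnitz \cite{BW} reduce the \emph{existence} of a solution to a dense subset sum problem to a congruence modulo an ``almost divisor''; our modulus $D$ is of this kind. Lemma~\ref{lem:greedy} is a standard argument, related to the fact that an attained subset sum in a finite abelian group is attained many times \cite{Ols,CC}. Our task is to \emph{count} solutions of prescribed cardinality, without logarithmic losses in (b) and (c).

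\section{AUC, Ties, and Entropy}
\label{sec:def}
Fix guesses $\hat y_1,\ldots,\hat y_n\in\R$. For a labeling $y\in\{0,1\}^n$ with $k$ positive examples, $0<k<n$, the AUC gives half credit to tied pairs:
\[
f(y,\hat y)=\frac1{k(n-k)}\sum_{i:\,y_i=0}\ \sum_{j:\,y_j=1}\Big(\mathbb I[\hat y_i<\hat y_j]+\tfrac12\mathbb I[\hat y_i=\hat y_j]\Big).
\]
Put $s_i=\sum_j\operatorname{sign}(\hat y_i-\hat y_j)$ and $X(y)=\sum_iy_i(1,s_i)\in\Z^2$. In $\sum_iy_is_i$ the pairs of two positive examples cancel. Hence $y$ has $k$ positive examples and AUC $c$ exactly when
\begin{equation}
\label{eq:z}
X(y)=z,\qquad\text{where } z=(k,a),\quad a=(2c-1)k(n-k).
\end{equation}

A \emph{block} is a maximal set of examples with equal guesses, so $t$ is the size of the largest block. Cut $[-1,1]$ into consecutive intervals, one for each block in increasing order of the guesses, giving length $2m/n$ to a block of size $m$. Then $s_i/n$ is the midpoint of the interval of the block containing $i$. In particular $|s_i|<n$, and
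\begin{equation}
\label{eq:class}
\#\{i:\ s_i\equiv r \pmod m\}\le(2n/m+1)t\qquad\text{for all } r\in\Z,\ m\ge1.
\end{equation}

Let $F(v)=\log(1+e^v)$, and let $\sigma=F'$ be the sigmoid function. For $\rho,c\in(0,1)$ define
\[
L(\alpha,\lambda)=\frac12\int_{-1}^1F(\alpha+\lambda x)\,dx,\qquad
\Psi(\alpha,\lambda)=L(\alpha,\lambda)-\alpha\rho-\lambda(2c-1)\rho(1-\rho),
\]
\[
H(\rho,c)=\min_{\alpha,\lambda\in\R}\Psi(\alpha,\lambda),\qquad \beta(c)=e^{H(1/2,\,c)}.
\]
Let $\Delta(\rho,c)$ be the determinant of the Hessian $\nabla^2L$ at the minimizer. Note that $H\le\Psi(0,0)=\log2$.

\medskip\noindent{\bf Notation}: When $k$ is given, $\rho=k/n$. We fix $\eta\in(0,1/2)$. The positive constants $C,\kappa$ and those in $O(\cdot)$ depend only on $\eta$ (or on $\delta$, where that is the parameter) and may change between occurrences. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in the guesses, $k$ and $c$. We write $\|x\|$ for the distance from $x$ to $\Z$, and $e(x)=e^{2\pi ix}$.

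\begin{lemma}
\label{lem:H}
(i) $\Psi$ has a unique minimizer, which is smooth in $(\rho,c)$, and $H,\Delta>0$. For $\rho,c\in[\eta,1-\eta]$ we have $\Psi(\alpha,\lambda)\ge\kappa|(\alpha,\lambda)|$.
(ii) $H(\rho,c)\le\log\beta(c)-4\min(c,1-c)(\rho-1/2)^2$.
(iii) $\beta(c)\ge2-2|c-0.5|$.
\end{lemma}
\begin{proof}
Write $u=2c-1$.

(i) Every point of $\Omega=\{(\rho',m):|m|\le\rho'(1-\rho')\}$ equals $(\frac12\int g,\frac12\int xg)$ for some $g:[-1,1]\to[0,1]$: take a convex combination of the indicators of $[1-2\rho',1]$ and $[-1,-1+2\rho']$. Since $F(v)>gv$ for $g\in[0,1]$, we get $L(\alpha,\lambda)>\alpha\rho'+\lambda m$ on $\Omega$. The point $(\rho,u\rho(1-\rho))$ is interior to $\Omega$. If $\Omega$ contains the disc of radius $\kappa$ around it, then $\Psi>\kappa|(\alpha,\lambda)|$. The Hessian of $L$ is positive definite, which gives uniqueness and, by the implicit function theorem, smoothness.

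(ii) The function $L(\alpha,\lambda)-\alpha/2$ is even in $\alpha$, so the minimizer for $\rho=1/2$ has the form $(0,\lambda)$. Fix this $\lambda$ and let $b=\max(2,|\lambda|)$. As $\sigma'\le1/4$ and $\int_\R\sigma'=1$, we have $\partial_\alpha^2L\le1/(2b)$. Therefore $L(\alpha,\lambda)\le L(0,\lambda)+\alpha/2+\alpha^2/(4b)$. For $\rho=1/2+\epsilon$, the choice $\alpha=2b\epsilon$ gives
\[
H(\rho,c)\le\log\beta(c)-(b-\lambda u)\epsilon^2\le\log\beta(c)-2(1-|u|)\epsilon^2.
\]

(iii) Let $h$ be the binary entropy in nats, so that $F(v)\ge gv+h(g)$ for $g\in[0,1]$. Use this inside $L$ with $g=c$ for $x>0$ and $g=1-c$ for $x<0$. It gives
\[
\log\beta(c)\ge h(c)=\log2-\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\ge(1-u^2)\log2\ge\log(2-|u|).
\]
The last step holds because $v^2\log2+\log(1-v/2)$ is convex on $[0,1]$ and vanishes at both ends.
\end{proof}

To turn counts into probabilities, take any $(\alpha,\lambda)$ and let $Y_1,\ldots,Y_n$ be independent labels with means $\mu_i=\sigma(\alpha+\lambda s_i/n)$. Define $\Psi_n$ like $\Psi$, with $L$ replaced by $\frac1n\sum_iF(\alpha+\lambda s_i/n)$. Each solution of Eq.~\ref{eq:z} has probability $e^{-n\Psi_n}$. Hence
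\begin{equation}
\label{eq:tilt}
N(k,c)=e^{n\Psi_n(\alpha,\lambda)}\Pr(X(Y)=z),\qquad \Psi-\frac{\lambda^2t^2}{8n^2}\le\Psi_n\le\Psi.
\end{equation}
The inequalities follow by expanding $F$ at the midpoint of each block's interval and using $0\le F''\le1/4$. In particular, $N(k,c)\le e^{nH(\rho,c)}$ always.

In the next lemma, and in Lemma~\ref{lem:cond}, the $Y_i$ are any independent labels with means $\mu_i\in[\delta,1-\delta]$, for a fixed $\delta>0$. Put $\xi_i=(1,s_i/n)$. For a set $I$ of examples let $V_I=\sum_{i\in I}(Y_i-\mu_i)\xi_i$, let $\Gamma_I$ be its covariance matrix, and let $\varphi_I(\theta)=\E\,e(\theta\cdot V_I)$. Let $B=[-1/4,1/4]^2$.

\begin{lemma}
\label{lem:fourier}
Suppose that $t\le n/8$ and $|I|\ge n/2$.
(i) $|\varphi_I(\theta)|\le\exp(-4\delta\sum_{i\in I}\|\theta\cdot\xi_i\|^2)$.
(ii) The integral $\int_B\varphi_I(\theta)e(-\theta\cdot x)\,d\theta$ is $O(1/n)$ for all $x$, and equals $(1+o(1))/(2\pi\sqrt{\det\Gamma_I})$ if $|x|=o(\sqrt n)$.
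(iii) There is an absolute constant $R$ such that $\Pr(|V_I|\le R)\ge\kappa/n$ for large $n$.
\end{lemma}
\begin{proof}
(i) We have $|\E\,e(\omega Y_i)|^2=1-2\mu_i(1-\mu_i)(1-\cos2\pi\omega)\le1-8\delta\|\omega\|^2$.

(ii) An interval of length $1/4$ contains $s_i/n$ for at most $n/8+t\le n/4$ indices $i$. Hence $\sum_I(\theta\cdot\xi_i)^2\ge n\theta_2^2/256$. If $|\theta_1|\ge2|\theta_2|$, every term is also at least $\theta_1^2/4$. So the sum is at least $\kappa n|\theta|^2$, and both eigenvalues of $\Gamma_I$ are of order $n$. On $B$ we have $\|\theta\cdot\xi_i\|=|\theta\cdot\xi_i|$, so $|\varphi_I|\le e^{-\kappa n|\theta|^2}$ there. For $|\theta|\le n^{-2/5}$, Taylor's theorem gives $\varphi_I=\exp(-2\pi^2\theta^\top\Gamma_I\theta+O(n^{-1/5}))$. Thus $\varphi_I$, restricted to $B$, is within $o(1/n)$ of $\exp(-2\pi^2\theta^\top\Gamma_I\theta)$ in $L^1(\R^2)$. The Fourier transform of this Gaussian is $\exp(-x^\top\Gamma_I^{-1}x/2)/(2\pi\sqrt{\det\Gamma_I})$.

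(iii) Fix a nonzero real Schwartz function $\psi$ whose Fourier transform is supported in $B/2$. Choose $R$ so that $g(x)=(R^2-|x|^2)\psi(x)^2$ has positive integral. Then $\widehat g$ is smooth and supported in $B$, and the $L^1$ estimate gives
\[
\E\,g(V_I)=\int_B\widehat g\,\varphi_I=\frac{\widehat g(0)+o(1)}{2\pi\sqrt{\det\Gamma_I}}\ge\frac\kappa n.
\]
The claim follows because $g$ is bounded, and $g(x)\le0$ for $|x|>R$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $(g_i)$ be a finite family in a finite abelian group $G$, and let $\Sigma(Q)$ be the set of subset sums of $(g_i)_{i\in Q}$. There is a set $Q$ with $|Q|<|G|$ such that $\Sigma(Q)+g_i=\Sigma(Q)$ for all $i\notin Q$. Consequently $\Sigma(Q)$ contains every subset sum of the whole family, and it contains the subgroup generated by $(g_i)_{i\notin Q}$.
\end{lemma}
\begin{proof}
Start from $\Sigma(\emptyset)=\{0\}$, and add an index to $Q$ as long as some index enlarges $\Sigma(Q)$. This stops after fewer than $|G|$ steps. At that point $\Sigma(Q)+g_i\subseteq\Sigma(Q)$ for $i\notin Q$, and the two sets have equal size.
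\end{proof}

\section{Exploiting Ties: A Simple Example}
Take $n=10$, and suppose that the oracle reports $c=0.5$, so that $\sum_iy_is_i=0$. For distinct guesses the $s_i$ are $\pm1,\pm3,\ldots,\pm9$, and $46$ labelings survive. Now suppose that the guesses are $0.1,0.1,0.1,0.2,0.3,0.3,0.4,0.4,0.5,0.5$. Then
\[
s=(-7,-7,-7,-3,0,0,4,4,8,8).
\]
Modulo $4$, the first four entries are $1$ and the others are $0$. So the first four examples must share a label, and the equation then forces the same label on the last four. Only $6$ labelings survive (Table~\ref{tbl:ex}), and most of them have class sizes that were impossible before. The following sections determine how large such effects can be.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|ccccccccc||c}
$k$&1&2&3&4&5&6&7&8&9&Total\\\hline
Distinct guesses&0&5&0&18&0&18&0&5&0&46\\
Tied guesses&2&1&0&0&0&0&0&1&2&6
\end{tabular}
\end{center}
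\caption{The counts $N(k,0.5)$ for the two sets of ten guesses.}
\label{tbl:ex}
\end{table}

\section{Count 1: An Asymptotic Formula for Ties of Size up to Nearly $\sqrt n$}
In the example, a single congruence did the damage. We show that this is the general situation when $t\le\sqrt n/\log^3n$. The congruence can have probability $e^{-\Theta(t)}$, so a local limit theorem with a polynomially small additive error would not suffice. Instead we condition on the congruence, and first prove that this moves the labels very little.

\begin{lemma}
\label{lem:cond}
Let $1\le D\le n$, let $E$ be a set of at most $D^2\log^2n$ examples, and let $g_i\in\Z/D\Z$ for $i\in E$. Let $\mathcal E$ be the event that $\sum_{i\in E}g_iY_i$ takes a prescribed value, and suppose $\Pr(\mathcal E)>0$. Then, conditionally on $\mathcal E$, we have $|V_E|=O(D\log^{5/2}n)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
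{\bf Step 1 (adding one positive label)}: Consider the labels on a set of $\ell$ examples, and put $o_i=\mu_i/(1-\mu_i)\in[\delta,1/\delta]$. To \emph{raise} the set, choose one of its negative examples with probability proportional to $o_i$ and make it positive. This fails if there is none, which has probability at most $(1-\delta)^\ell$.

For a labeling $y$ of the set, let $K=\sum y_i$ and $Z=\sum(1-y_i)o_i$. Raising $Y$ produces $y$ with probability $\Pr(Y=y)\chi(y)$, where
\[
\chi(y)=\sum_{i:\,y_i=1}\frac1{Z+o_i}.
\]
Under the law of $Y$ we have $\E K=\E Z\ge\delta\ell$ and $\E(K-Z)^2=O(\ell)$. If $Z\ge\delta\ell/2$, we use $|\chi-1|\le(|K-Z|+1/\delta)/Z$. The opposite event has probability at most $e^{-\kappa\ell}$ by Hoeffding's inequality, and $\chi\le\ell/\delta$ always. So $\E(\chi-1)^2=O(1/\ell)$. Since $\E\chi\le1$, we obtain $\E\chi^2\le1+C/\ell$.

{\bf Step 2 (one scale)}: Let $\ell\ge\log^2n$ be an integer. We construct $E_\ell\subseteq E$ with $|E_\ell|\le3\ell D$ such that every event $\mathcal F$ determined by the labels on $E\setminus E_\ell$ satisfies
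\begin{equation}
\label{eq:dom}
\Pr(\mathcal F\mid\mathcal E)\le4D^2e^{CD/\ell}\Pr(\mathcal F).
\end{equation}
Divide $E$ into \emph{packets} of $\ell$ examples with a common residue $g_i$, leaving fewer than $\ell D$ examples over. Apply Lemma~\ref{lem:greedy} to the residues of the packets in $G=\Z/D\Z$. If the packets outside $Q$ generate $G$, stop. Otherwise discard the packets in $Q$, replace $G$ by the subgroup that the others generate, and repeat. The order of $G$ at least halves each time, so fewer than $2D$ packets are discarded. Let $E_\ell$ consist of the left-over and discarded examples. The remaining packets have residues in the final group $G$, and every element of $G$ is the sum of the residues of fewer than $D$ distinct remaining packets.

Let $T=\sum_{i\in E\setminus E_\ell}g_iY_i\in G$, and choose $g^*$ with $\Pr(T=g^*)\ge1/D$. Given $g\in G$, take fewer than $D$ packets whose residues sum to $g-g^*$, and raise each of them independently. For large $n$, this succeeds and produces a labeling with $T=g$ with probability at least $1/D-D(1-\delta)^\ell\ge1/(2D)$. The same probability equals $\E\big[\mathbb I[T=g]\prod\chi\big]$, where the product is over the raised packets. By Cauchy--Schwarz and Step 1,
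\[
\frac1{4D^2}\le\Pr(T=g)\,(1+C/\ell)^D.
\]
Given $\mathcal E$ and the labels on $E_\ell$, the labels on $E\setminus E_\ell$ are conditioned only on an event $T=g$ with $g\in G$. This proves Eq.~\ref{eq:dom}.

{\bf Step 3 (all scales)}: Let $\ell_j=2^j\lceil\log^2n\rceil$, and let $J=O(\log n)$ be the first index $j\geq0$ with $\ell_j\ge D$. Partition $E$ into the sets $S_j=E_{\ell_j}\setminus\bigcup_{i<j}E_{\ell_i}$ for $0\le j\le J$ and a remainder $S_{J+1}$. Trivially $|V_{S_0}|=O(D\log^2n)$. For $j\ge1$, the set $S_j$ is disjoint from $E_{\ell_{j-1}}$, and Hoeffding's inequality gives $\Pr(|V_{S_j}|>x)\le4e^{-x^2/|S_j|}$. By Eq.~\ref{eq:dom}, with conditional probability at least $1-1/n$,
\[
|V_{S_j}|^2\le C|S_j|\big(D/\ell_{j-1}+\log n\big)=O(D^2\log^3n).
\]
Here we used that $|S_j|D/\ell_{j-1}$ is at most $6D^2$ for $j\le J$ and at most $|E|$ for $j=J+1$. Summing the bounds on $|V_{S_j}|$ proves the lemma.
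\end{proof}

\begin{proposition}
\label{prop:asym}
Suppose that $t\le\sqrt n/\log^3n$, that $\rho,c\in[\eta,1-\eta]$, and that $a=(2c-1)k(n-k)$ is an integer. Let $D$ be the largest integer in $[1,3t]$ for which some residue class $r$ modulo $D$ contains $s_i$ for all but at most $D^2\log^2n$ indices $i$. Let the $Y_i$ be independent labels with means $\sigma(\alpha+\lambda s_i/n)$, where $(\alpha,\lambda)$ minimizes $\Psi$. Then
\[
N(k,c)=(1+o(1))\,\mathfrak S\,\frac{e^{nH(\rho,c)}}{2\pi n^2\sqrt{\Delta(\rho,c)}},\qquad
\mathfrak S=D\cdot\Pr\Big(\sum_i(s_i-r)Y_i\equiv a-rk\pmod D\Big).
\]
In particular, for large $n$, a satisfying labeling exists if and only if the congruence has a binary solution.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:H}, the means lie in $[\delta,1-\delta]$ for some $\delta=\delta(\eta)$. Let $I=\{i:s_i\equiv r\pmod D\}$, and let $E$ be its complement, so that $|E|\le9n/\log^4n$. We may take $r=\min_{i\in I}s_i$. For $i\in I$, the integers $u_i=(s_i-r)/D$ then lie in $[0,U]$, where $U=2n/D$.

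Let $\mathcal E$ be the congruence in the statement. It depends only on the labels on $E$, and it is necessary for $X(Y)=z$. So we may assume $\Pr(\mathcal E)>0$. Fix labels $Y_E$ on $E$ that satisfy it. The event $X(Y)=z$ now prescribes an integer value for $\sum_{i\in I}Y_i(1,u_i)$. Apply Fourier inversion on $\Z^2$ with frequency $(\omega_1,\omega_2)$, and substitute $\theta=(\omega_1-r\omega_2/D,\ n\omega_2/D)$, so that $\theta\cdot\xi_i=\omega_1+\omega_2u_i$. Using periodicity in $\omega_1$, we get
\begin{equation}
\label{eq:inv}
\Pr(X(Y)=z\mid Y_E)=\frac Dn\int_{|\theta_1|\le\frac12,\ |\theta_2|\le\frac n{2D}}\varphi_I(\theta)\,e(-\theta\cdot x)\,d\theta,
\qquad x=(k,a/n)-\sum_{i=1}^n\mu_i\xi_i-V_E.
\end{equation}

We claim that $\sum_I\|\theta\cdot\xi_i\|^2\ge\kappa\log^2n$ for every $\theta\notin B$ in this domain. By Dirichlet's approximation theorem there are coprime integers $b,m$ with $1\le m\le100U$ and $|\omega_2-b/m|\le1/(100Um)$. Then $\theta\cdot\xi_i$ is within $1/(100m)$ of $\omega_1+bu_i/m$. Hence, for any $\gamma>0$, the indices $i\in I$ with $\|\theta\cdot\xi_i\|\le\gamma$ have their $s_i$ in at most $2\gamma m+1.02$ residue classes modulo $mD$.

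{\bf Case 1 ($mD\ge10^4t$)}: Take $\gamma=10^{-4}/t$. Since $mD\le200n$, Eq.~\ref{eq:class} bounds the number of these indices by $(2\gamma m+2)\cdot202nt/(mD)<n/10$. So the sum is at least $\gamma^2n/2\ge\kappa\log^2n$.

{\bf Case 2 ($m\ge2$ and $mD<10^4t$)}: Take $\gamma=1/(4m)$, so that only one class occurs. At least $(mD)^2\log^2n$ examples lie outside any given class modulo $mD$. For $mD\le3t$ this follows from the maximality of $D$. For $mD>3t$, Eq.~\ref{eq:class} leaves at least $n/4$ examples outside, while $(mD)^2\log^2n=o(n)$. At least $(m^2-1)D^2\log^2n$ of these examples belong to $I$, so the sum is at least $\frac3{64}\log^2n$.

{\bf Case 3 ($m=1$)}: Here $b=0$ and $|\theta_2|\le1/200$. As $\theta\notin B$, we have $|\theta_1|>1/4$, so $\|\theta\cdot\xi_i\|\ge1/5$ for all $i$.

This proves the claim. The domain has area at most $n$, so by Lemma~\ref{lem:fourier}(i) the part outside $B$ contributes $o(1/n)$ to the integral in Eq.~\ref{eq:inv}. Comparing sums over midpoints with integrals gives
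\[
\sum_i\mu_i\xi_i=n\nabla L+O(t)=(k,a/n)+O(t),\qquad\Gamma_I=n\nabla^2L+O(t+|E|).
\]
By Lemma~\ref{lem:cond}, $|x|=O(t\log^{5/2}n)=o(\sqrt n)$ with probability $1-o(1)$ given $\mathcal E$. Averaging Eq.~\ref{eq:inv} over $Y_E$, and using both estimates of Lemma~\ref{lem:fourier}(ii), we find
\[
\Pr(X(Y)=z)=\Pr(\mathcal E)\,\frac Dn\cdot\frac{1+o(1)}{2\pi n\sqrt\Delta}.
\]
Since $t^2/n\to0$, Eq.~\ref{eq:tilt} completes the proof.
\end{proof}

\subsection{Example}
For distinct sorted guesses, $s_i=2i-1-n$. Then $D=2$ for large $n$, and $\mathfrak S$ is $2$ or $0$ according to whether $ck(n-k)$ is an integer. At $\rho=c=1/2$ we have $H=\log2$ and $\Delta=1/48$. For $n$ divisible by $4$ this gives $N\sim4\sqrt3\cdot2^n/(\pi n^2)$, in agreement with \cite{MPP}.

\section{Count 2: One Satisfying Labeling Implies Many, for Ties of Any Size}
When $t$ exceeds $\sqrt n$, the estimate in Case 1 above becomes useless. We therefore argue combinatorially. We draw a random labeling that nearly satisfies Eq.~\ref{eq:z}, and repair it by changing $O(t)$ labels. Each change costs only a constant factor in probability. The first lemma supplies the changes.

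\begin{lemma}
\label{lem:pairs}
Let $A>0$. If $n/t$ is large enough in terms of $A$, there are a set $P$ of integers in $(-2n,2n)$ and an integer $M$ with
\[
|P|\ge\frac n{6t},\qquad M|P|\ge An,\qquad M\ge n^{1/7},
\]
such that for each $v\in P$ there are $M$ disjoint pairs of examples $\{i,i'\}$ with $s_i+s_{i'}=v$.
\end{lemma}
\begin{proof}
Let $b_j$ be the number of blocks of size at least $j$. Then $\sum_{j\le t}b_j=n$, while $\sum_{j\le t}j^{-2/3}\le3t^{1/3}$. So for some $j\le t$, the number $b=b_j$ is at least $n/(3t^{1/3}j^{2/3})$. It follows that $b\ge n/(3t)$ and, if $n/t\ge27$, that $jb^{3/2}\ge n$.

Let $r(v)$ be the number of unordered pairs of distinct blocks, among these $b$, whose values of $s$ sum to $v$. For fixed $v$ these pairs are disjoint. Hence $r(v)\le b/2$, and they provide $j\,r(v)$ disjoint pairs of examples. List the nonzero numbers $r(v)$ as $r_1\ge r_2\ge\cdots$. There are at most $b^2$ of them, and they sum to $b(b-1)/2$. Those with index above $b/2$ therefore sum to at least $b^2/5$ for large $b$. Since $\sum_{2\le m\le b^2}1/m\le2\log b$, some $m>b/2$ has $mr_m\ge b^2/(10\log b)$.

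Let $P$ consist of the $m$ most popular sums, and let $M=jr_m$. Then $|P|\ge n/(6t)$, and $M|P|\ge n\sqrt b/(10\log b)\ge An$ because $b$ is large. As $|P|\le4n$, we also have $M\ge\max\{j,\sqrt b/(40\log b)\}$. Finally, $jb^{3/2}\ge n$ forces $j\ge n^{1/2}$ or $b\ge n^{1/3}$, so $M\ge n^{1/7}$ for large $n$.
\end{proof}

\begin{lemma}
\label{lem:repair}
If $n/t$ is large enough in terms of $\eta$, there is a positive integer $d\le2tn/(n-97t)$, independent of $k$ and $c$, with the following property. Suppose that $\rho,c\in[\eta,1-\eta]$, and that either $N(k,c)\ge1$ or $z\in d\Z^2$. Then
\[
N(k,c)\ge n^{-2}e^{nH(\rho,c)-Ct}.
\]
\end{lemma}
\begin{proof}
{\bf Step 1 (centering)}: By Lemma~\ref{lem:H}(i) and Eq.~\ref{eq:tilt}, $\Psi_n>\log2=\Psi_n(0,0)$ on a circle around the origin whose radius depends only on $\eta$. So $\Psi_n$ has a critical point inside this circle. Draw $Y$ with these parameters. Then $\E X(Y)=z$, all means lie in $[\delta,1-\delta]$ with $\delta=\delta(\eta)$, and $n\Psi_n\ge nH-O(t)$. It remains to prove $\Pr(X(Y)=z)\ge n^{-2}e^{-Ct}$.

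Take $P$ and $M$ from Lemma~\ref{lem:pairs}, with $A=A(\delta)$ to be chosen in Step 4, and fix $M$ disjoint pairs for each $v\in P$. Call a labeling \emph{balanced} if, for every $v\in P$, at least $\delta^2M/2$ of these pairs are labeled $00$ and at least $\delta^2M/2$ are labeled $11$. By Hoeffding's inequality, $Y$ fails to be balanced with probability at most $8ne^{-\delta^4M/2}=o(1/n)$. Let $\mathcal B$ be the set of balanced $y$ with $z-X(y)\in[-R,R]\times[-Rn,Rn]$. Lemma~\ref{lem:fourier}(iii) gives $\Pr(\mathcal B)\ge\kappa/n$.

{\bf Step 2 (repairing the residue)}: Put $\tau=n/|P|\in[1/4,6t]$ and $v_0=\min P$. Let $D_P$ be the greatest common divisor of the differences of elements of $P$. Then $D_P\le4n/(|P|-1)\le8\tau$. The vectors $(2,v)$, $v\in P$, generate a lattice $\Lambda$ with basis $(2,v_0),(0,D_P)$. Apply Lemma~\ref{lem:greedy} to the vectors $(1,s_i)$ in $\Z^2/\Lambda$. This gives a set $Q$ with $|Q|<2D_P\le96t$.

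Let $d$ be the greatest common divisor of the differences $s_i-s_{i'}$ with $i,i'\notin Q$. These $s_i$ take at least $(n-96t)/t$ distinct values in $(-n,n)$, so $d\le2tn/(n-97t)$. The vectors $(1,s_i)$ with $i\notin Q$ generate a lattice that contains $(0,d)$, and hence $d\Z^2$. Under either hypothesis of the lemma, therefore, $z+\Lambda\in\Sigma(Q)$.

The set $\Sigma(Q)$ is invariant under subtracting $(1,s_i)$ for $i\notin Q$. So every $y\in\mathcal B$ can be changed on $Q$ alone into a labeling $y'$ with $w=z-X(y')\in\Lambda$. Moreover,
\[
|w_1|\le R+2D_P,\qquad|w_2|\le(R+2D_P)n,
\]
so $w$ takes $O(t^2n)$ values. Fix the value $w$ whose part of $\mathcal B$ has the largest probability, and let $\mathcal A_0$ be the set of the corresponding $y'$. Any prescribed labels on $Q$ have probability at least $\delta^{|Q|}$, independently of the other labels. Hence
\begin{equation}
\label{eq:A0}
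\Pr(\mathcal A_0)\ge\frac{\kappa\,\delta^{96t}}{t^2n^2}.
\end{equation}

{\bf Step 3 (a short representation of $w$)}: We show that $w=\sum_{j=1}^h\epsilon_j(2,v_j)$, with $\epsilon_j=\pm1$, $v_j\in P$ and $h=O(\tau)$. All constants in this step are absolute. Write $w=\frac{w_1}2(2,v_0)+(0,D_Px)$. Here $w_1/2=O(\tau)$ and $x=O(n)$ are integers. Let $P'=\{(v-v_0)/D_P:v\in P\}$ and $\ell=\max P'$, so that $|P|-1\le\ell\le4n$.

The Cayley graph of $\Z/\ell\Z$ with generators $\pm P'$ is connected, and each closed neighborhood has at least $|P|-1$ vertices. Along a shortest path, the closed neighborhoods of every third vertex are disjoint. So the diameter is at most $3\ell/(|P|-1)\le24\tau$. Thus $x$ is a signed sum of at most $24\tau$ elements of $P'$ plus a multiple $m\ell$, where $|m|\le|x|/\ell+24\tau=O(\tau)$. For every $b\in P'$, including $b=\ell$, the vector $(0,D_Pb)$ has the form $(2,v)-(2,v_0)$. This gives the representation.

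{\bf Step 4 (repairing the value)}: For $j=1,\ldots,h$, let $\mathcal A_j$ consist of all labelings obtained from a member of $\mathcal A_{j-1}$ by changing one of the $M$ pairs of $v_j$: from $00$ to $11$ if $\epsilon_j=1$, and from $11$ to $00$ if $\epsilon_j=-1$. Then $X=z$ on $\mathcal A_h$.

Every labeling that occurs differs from a balanced one in at most $|Q|+2h\le C_0\tau$ places, where $C_0$ is absolute. Choose $A=4C_0/\delta^2$. Since $M\ge A\tau$, this number of places is at most $\delta^2M/4$. The pairs of $v_j$ are disjoint, so each member of $\mathcal A_{j-1}$ has at least $\delta^2M/4$ successors. Each member of $\mathcal A_j$ has at most $M$ predecessors, and changing two labels multiplies the probability of a labeling by at least $\delta^2$. Double counting gives
\[
\Pr(\mathcal A_j)\ge\tfrac14\delta^4\Pr(\mathcal A_{j-1}).
\]
Together with Eq.~\ref{eq:A0} and $h=O(t)$, this yields $\Pr(\mathcal A_h)\ge n^{-2}e^{-Ct}$.
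\end{proof}

\begin{proposition}
\label{prop:all}
There is a constant $C=C(\eta)$ such that, for any $n$ guesses and any $k/n,c\in[\eta,1-\eta]$, either $N(k,c)=0$ or
\[
e^{-Ct}\le\frac{N(k,c)}{n^{-2}e^{nH(k/n,\,c)}}\le e^{Ct}.
\]
\end{proposition}
\begin{proof}
If $n/t$ is large, the lower bound is Lemma~\ref{lem:repair}. Otherwise $nH=O(t)$, and it follows from $N(k,c)\ge1$. If $n$ is large and $t\le\sqrt n/\log^3n$, the upper bound follows from Proposition~\ref{prop:asym}, because $\mathfrak S\le3t$. Otherwise $n^2\le e^{Ct}$, and it follows from $N(k,c)\le e^{nH}$.
\end{proof}

The true labeling always satisfies the score that the oracle reports. So if the true class proportion and the score lie in $[\eta,1-\eta]$, the second alternative holds for the true $k$, however the attacker arranged the ties.

\section{The Growth Rate Is $\beta(c)$, and Growth Begins by $n=(2+o(1))qt$}
We now return to the setting of \cite{W16}, where the fraction $c=p/q$ is prescribed and no satisfying labeling is given in advance.

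\begin{proposition}
\label{prop:main}
For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Let $p,q$ be positive integers with $c=p/q\in[\eta,1-\eta]$. Take any $n$ guesses whose largest block has size $t$, and suppose that $n\ge\max\{(2+\eta)q,\,C\}\,t$. Then $W(c)\ge e^{n/C}$, and
\[
\frac1q\,e^{-C(t+q^2t^2/n)}\le\frac{W(c)}{n^{-3/2}\beta(c)^n}\le e^{Ct}.
\]
In particular, for each fixed rational $c\in(0,1)$ and all sufficiently large $n/t$, we have $W(c)=n^{-3/2}\beta(c)^ne^{O(t)}$, with constants depending only on $c$.
\end{proposition}
\begin{proof}
For the upper bound, apply Proposition~\ref{prop:all} and Lemma~\ref{lem:H}(ii) to the $k$ with $|k-n/2|\le n/4$. They contribute at most
\[
n^{-2}\beta(c)^ne^{O(t)}\sum_ke^{-4\eta(k-n/2)^2/n}=n^{-3/2}\beta(c)^ne^{O(t)}.
\]
Every other $k$ contributes at most $e^{nH}\le\beta(c)^ne^{-\eta n/4}$.

For the lower bounds, take $d$ from Lemma~\ref{lem:repair}, with $\eta/5$ in place of $\eta$. If $n/t$ is large enough, then $d\le(2+\eta/2)t$. Hence $m=qd$ satisfies $m\le3qt$ and $m\le(1-\eta/5)n$. If $m$ divides $k$, then $d$ divides both $k$ and $a=(2p-q)(k/q)(n-k)$. So every multiple $k$ of $m$ with $k/n\in[\eta/5,1-\eta/5]$ satisfies
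\begin{equation}
\label{eq:mult}
N(k,c)\ge n^{-2}e^{nH(k/n,\,c)-O(t)}\ge n^{-2}\beta(c)^ne^{-O(t+(k-n/2)^2/n)}.
\end{equation}
The second inequality holds because $H$ is smooth and is maximized at $\rho=1/2$.

Let $k_0$ be a positive multiple of $m$ nearest to $n/2$. If $m\ge n/2$ then $k_0=m$, and otherwise $|k_0-n/2|\le n/4$. In both cases Eq.~\ref{eq:mult} applies to $k_0$, and $|k_0-n/2|\le m/2$. Since $H\ge\kappa$ on the range in question, the first inequality in Eq.~\ref{eq:mult} gives $W(c)\ge e^{\kappa n/2}$ once $n/t$ is large enough. For the finer bound we distinguish two cases.

{\bf Case 1 ($m\ge\sqrt n$)}: Here $n^{-2}\ge n^{-3/2}/m$, so $k_0$ alone contributes at least $m^{-1}n^{-3/2}\beta(c)^ne^{-O(t+m^2/n)}$.

{\bf Case 2 ($m<\sqrt n$)}: At least $\sqrt n/m$ multiples of $m$ lie within $\sqrt n$ of $n/2$, and each contributes at least $n^{-2}\beta(c)^ne^{-O(t)}$.

In both cases the stated bound follows from $m\le3qt$.
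\end{proof}

\subsection{Example}
For fixed $c$, Proposition~\ref{prop:main} gives $W(c)^{1/n}\to\beta(c)$ along any sequence of guesses with $t=o(n)$. At $c=0.5$, $0.75$ and $0.9$, the base $\beta(c)$ is $2$, about $1.81$, and about $1.49$. The bases obtained in \cite{W16} for distinct guesses are about $1.19$, $1.11$ and $1.05$.

\subsection{Sharpness}
\begin{proposition}
\label{prop:sharp}
(i) Let $q$ be an odd prime, let $t>1$ satisfy $t\equiv1\pmod q$, and suppose that $2t-1$ is prime. There are $n=2qt-q-t+1$ guesses with largest block of size $t$ such that $W(p/q)=0$ for all $0<p<q$.

(ii) Let $t\ge3$, and let $n\ge3(t-1)$ be an odd multiple of $t-1$. There are $n$ guesses with largest block of size $t$ such that $W(1/2)\le2^{\,n-2t+3}$.
\end{proposition}
\begin{proof}
(i) Use $2q-1$ blocks of sizes $t,t-1,t,\ldots,t-1,t$. The middle block has $s_i=0$, and the values on consecutive blocks differ by $2t-1$. By Eq.~\ref{eq:z}, a satisfying labeling with $k$ positive examples would make $(2p-q)k(n-k)$ divisible by $q(2t-1)$. Since $0<|2p-q|<q<2t-1$, both primes divide $k(n-k)$. As $q$ divides $n$, it divides both $k$ and $n-k$. So one of these two positive numbers is a multiple of $q(2t-1)>n$, which is impossible.

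(ii) Put $T=t-1$, and use blocks of sizes $T+1,T-1,T,\ldots,T$. Modulo $2T$, we have $s_i\equiv1$ on the first two blocks and $s_i\equiv0$ on the others. So $\sum_iy_is_i=0$ forces the $2T$ examples of the first two blocks to share a label.
\end{proof}

For every odd prime $q$, Dirichlet's theorem on primes congruent to $1$ modulo $2q$ provides arbitrarily large $t$ as in (i). Since $n/(qt)\to2$ as $q,t\to\infty$, the factor $2+\eta$ in Proposition~\ref{prop:main} cannot be replaced by any constant below $2$. In (ii), $W(1/2)\le n^{-3/2}\beta(1/2)^ne^{-t}$ for large $n$ and $t\ge5\log n$. So the error term $O(t)$ cannot be replaced by $o(t)$.

\section{Conclusion}
We have counted the labelings that are compatible with one AUC score, for guesses with arbitrary patterns of ties. Ties of size $t$ can change a nonzero count by a factor $e^{O(t)}$ and no more. They can make the score $p/q$ impossible on test sets of size nearly $2qt$, but for large $q$ not on appreciably larger ones. For contest organizers, this means that a single submission cannot leave a short list of candidate labelings unless it ties a constant fraction of the test set, or the score or the class proportion is extreme.

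Our estimates are asymptotic and we have not made their constants explicit, so the bound of \cite{W16} remains useful for small test sets. Two further cases remain to be treated: tied guesses whose score or class proportion tends to $0$ or $1$, and blocks of size comparable to $n$, where our error term is of the same order as the main term.

\end{document}
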